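\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{How Much of the Dictionary Must an\\ Adaptive One-Bit Sampler Know?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive thresholds make the error of one-bit compressed sensing decay exponentially, but they place the sparsifying dictionary inside the sampling device. We ask how many bits about the dictionary this device needs when the decoder knows the dictionary exactly. Consider Gaussian measurements of signals in $\R^n$ that are $s$-analysis-sparse in a tight frame with $N$ atoms, and a target error $2^{-L}$ with $L\gg\log N$. When $sL\ll n$, the answer is $(\frac12+o(1))\,nsL^2$ bits. It is quadratic in the precision and independent of the redundancy. We also find the exact leading term for every other size of $sL/n$. This many bits suffice with the minimal number $(1+o(1))sL$ of measurements, and they remain necessary with any $o(nL)$ measurements. The need for the dictionary disappears at the sharp threshold of $nL$ measurements, where sparsity itself is no longer needed. If the sampler knows nothing about the dictionary and takes fewer than $n/2-s$ measurements, feedback does not break the non-adaptive error barrier. The main tool is an anti-concentration inequality for adaptive hyperplane tessellations.
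\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{andom} sampling is universal. A Gaussian matrix $A\in\R^{m\times n}$ can measure a signal before anyone has decided in which dictionary the signal is sparse, because only the decoder uses the dictionary. This remains true in one-bit compressed sensing \cite{BB}, where row $a_i$ produces the bit
\begin{equation}\label{eq:meas}
y_i=\sign(\ip{a_i}{f}-\varphi_i),\qquad i=1,\dots,m,
\end{equation}
provided that the thresholds $\varphi_i$ are fixed in advance. The error for $s$-sparse signals is then at least of order $s/m$.

Computing $\varphi_i$ from the earlier bits makes the error exponentially small \cite{BFNPW1}. Beheshti, Daei and Haddadi \cite{BDH} proposed such a feedback loop for signals that are sparse with respect to a redundant dictionary $D\in\R^{n\times N}$. Their sampling algorithm, and not only their recovery algorithm, takes $D$ as an input. Universality has thus been given up, which raises our question:
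\begin{quote}
\emph{Does the sampler have to know the dictionary? If so, how many bits of it?}
\end{quote}

We answer it for tight frames, $DD^T=I_n$, and the analysis-sparse signals
\[
\Sigma_s(D)=\{f\in\R^n:\ \|f\|\le1,\ \|D^Tf\|_0\le s\}.
\]
Exact sparsity is the right setting for the question. The guarantee in \cite{BDH} is stated for the larger class $\|D^Tf\|_1\le\sqrt s\,\|f\|$, but that class admits no exponential rate governed by $s$. For $D=I_n$ and $s\ge2$ it contains the $n$-dimensional ball with centre $e_1/2$ and radius $0.08/\sqrt n$. By volume, no $m$-bit code then has worst-case error below $0.08\,n^{-1/2}2^{-m/n}$.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{The exact cost of the dictionary.} We determine, with its leading constant, the number of bits about $D$ that the sampler needs for error $2^{-L}$ (Theorem \ref{thm:main}). The lower bound allows feedback after every bit, unlimited computation, and advance knowledge of all of $A$.
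\item \textbf{An optimal sampler.} One scheme attains, to first order, both the least number of measurements and the least number of dictionary bits. It works for every tight frame, however coherent (Theorem \ref{thm:upper}).
\item \textbf{The limits of universal feedback.} A sampler with no knowledge of $D$ has error at least $2^{-m/n}$ up to polynomial factors, which is the rate for signals with no structure (Theorem \ref{thm:lower}). When $m+s\le n/2$, its error is at least $cs/m$ (Theorem \ref{thm:blind}).
\end{enumerate}

\subsection{Prior Works and Key Differences}
For fixed thresholds, the barrier $s/m$ goes back to \cite{GVT,JLBB}, and it is attained up to logarithms without giving the signal model to the sampler; see \cite[Theorems 1 and 3]{CY}. Lower bounds for effectively sparse signals were recently proved in \cite{CMY}. None of these lower bounds permits feedback.

Adaptive thresholds appear in \cite{KBAU}. Baraniuk et al.\ \cite{BFNPW1} proved the rate $\exp(-cm/(s\log(n/s)))$ in the standard basis, and asked for low-memory quantizers with such a rate. They treated tight frames non-adaptively in \cite{BFNPW2}, and suggested there that feedback should give exponential decay under exact sparsity. The samplers of \cite{BFNPW1,BDH}, which are the closest to ours, know the signal model exactly. We know of no earlier lower bound on how much of it they need.

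Exponential decay with no dictionary at the sampler is possible with other hardware. One can use a periodic quantizer \cite{Bou}, or noise shaping, which feeds back analog quantization errors \cite{CGKSY,HS}. Our results separate these devices from a comparator whose feedback consists of its own output bits.

The dictionary plays the role of side information at the decoder, as in \cite{WZ}, but our encoder is restricted to \eqref{eq:meas}. Memory lower bounds for regression \cite{SSV,OAI} concern a different resource, the working memory of a streaming learner. Our sampler has unlimited working memory.

The proofs borrow three classical tools: the halving algorithm \cite{Lit}, barycentric spanners \cite{AK}, and \v{S}id\'ak's inequality \cite{Sid}. In its last phase, our sampler uses a threshold of the form ``prediction plus Gaussian dither'', as in \cite{BFNPW1,BDH}.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $t_+=\max(t,0)$. We set $\sign(0)=1$. Logarithms and mutual informations are in base $2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $1\le s\le n\le N$, $0<\epsilon\le\frac12$, and $L=\log(1/\epsilon)$.

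\section{Main Result}
Let $A$ have independent standard normal entries. Let $\omega$ be an independent random seed, shared by all parties. An \emph{$(m,B)$-scheme} consists of three measurable rules:
\begin{itemize}
\item a description $Z=Z(A,\omega,D)\in\{0,1\}^B$ of the dictionary;
\item a sampler, which applies \eqref{eq:meas} with real thresholds $\varphi_i=\varphi_i(A,\omega,Z,y_1,\dots,y_{i-1})$;
\item a decoder $\hat f=\hat f(A,\omega,D,y)$.
\end{itemize}
The scheme is \emph{$(\epsilon,\delta)$-accurate} if $\PP(\|\hat f-f\|>\epsilon)\le\delta$ for every tight frame $D\in\R^{n\times N}$ and every $f\in\Sigma_s(D)$. Let $B^*$ be the least $B$ for which an $(\epsilon,1/n)$-accurate $(m,B)$-scheme exists. Define
\begin{equation}\label{eq:psi}
\Psi=\sum_{l=1}^n(n-l+1)\Big(L-\frac ls\Big)_+ .
\end{equation}

\begin{thm}[Main theorem]\label{thm:main}
Let $n\to\infty$ with $s=o(n)$ and $\log N=o(L)$, and fix $\eta\in(0,1)$.
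\begin{enumerate}
\item[(a)] If $(1+\eta)sL\le m=o(nL)$, then $B^*=(1+o(1))\Psi$. Explicitly,
\[
B^*=(1+o(1))\cdot
\begin{cases}
\frac12nsL^2-\frac16s^2L^3,& sL\le n,\\[3pt]
\frac12n^2L-\frac{n^3}{6s},& sL\ge n.
\end{cases}
\]
\item[(b)] If $(1+\eta)sL\le m\le(1-\eta)nL$, then $c\eta^3\Psi\le B^*\le(1+o(1))\Psi$ for large $n$.
\item[(c)] If $m\ge(1+\eta)nL$, then $B^*=0$ for large $n$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

For $m\le(1-\eta)sL$ no scheme exists, by comparing volumes in one $s$-dimensional subspace. Theorem \ref{thm:main} follows from two non-asymptotic bounds.

\begin{thm}[Converse]\label{thm:lower}
Let $M=m+n+10$ and $\delta\le\frac14$. Every $(\epsilon,\delta)$-accurate $(m,B)$-scheme satisfies
\begin{equation}\label{eq:lower}
B\ge\Big(1-\delta-\frac3M\Big)\sum_{p=1}^{n-s+1}\ \sum_{l=1}^{p}\Big(L-\frac ls-\frac mp-44\log M\Big)_+ .
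\end{equation}
This holds even if accuracy is required only for orthonormal bases, padded with zero columns when $N>n$. In particular, $B=0$ forces $\epsilon\ge M^{-45}2^{-m/n}$.
\end{thm}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\begin{thm}[Achievability]\label{thm:upper}
Let $K=N+\lceil L\rceil+K_0$, where $K_0$ is a large absolute constant. There is an $(\epsilon,1/K)$-accurate $(m_0,B)$-scheme with
\[
m_0\le s(L+C\log K),\qquad B\le\Psi+nsL+Cn\min(m_0,n)\log K .
\]
There is also one with $B=0$ and at most $n(L+C\log K)$ measurements.
\end{thm}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

For $B=0$ and few measurements, the polynomial loss in Theorem \ref{thm:lower} can be removed.

\begin{thm}[No dictionary]\label{thm:blind}
Let $2\le s\le m$ and $m+s\le n/2$. Every $(\epsilon,\frac14)$-accurate $(m,0)$-scheme has $\epsilon\ge cs/m$.
\end{thm}
\begin{proof} See Appendix \ref{app:blind}. \end{proof}

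Formula \eqref{eq:psi} has a simple reading. Call $\mu_i=|\ip{a_i}{f}-\varphi_i|$ the \emph{margin} of measurement $i$. A comparator gives fine information only when its margin is small, and accuracy $2^{-L}$ forces the $l$th smallest margin down to about $2^{-(L-l/s)}$. The sampler must therefore predict that measurement to $L-l/s$ bits. Since it does not know the support in advance, it needs the corresponding row of $AD$ to that precision. After orthogonality to the $l-1$ more precise rows is accounted for, about $n-l+1$ numbers remain to be stored.

We now describe the scheme of Theorem \ref{thm:upper} in three items. With $C_1$ a large absolute constant, put
\[
k_*=\lceil L+4\log K\rceil,\qquad h=2^{-k_*},\qquad m_0=sk_*+\lceil C_1s\log K\rceil,
\]
\[
k(i)=\min(\lceil i/s\rceil,k_*),\qquad \Delta_i=K^32^{-k(i)},\qquad R=100K^3h .
\]
We choose $K_0$ after $C_1$, so that $m_0\le K^3$ and $R\le\epsilon$. All unspecified choices are made by fixed Borel rules.

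\begin{enumerate}
\item \textbf{Dictionary description.} The string $Z$ has two parts.

The first part removes the redundancy. Among the bases of $\spn D^T\Sigma_s(D)$ that lie in $D^T\Sigma_s(D)$, choose one that spans the largest volume. Store its at most $n$ sparse vectors, with entries rounded to multiples of $hK^{-3}$. From the stored vectors choose $Q\in\R^{N\times n}$ with orthonormal columns whose range contains them. For each $s$-set $S\subset\{1,\dots,N\}$, choose an $s$-dimensional subspace $E_S$ of $\R^n$ containing $Q^T\R^S$, with orthonormal coordinates. The sampler knows all these subspaces.

The second part describes the orthogonal factor $O$ in a polar decomposition $DQ=OH$. Put $n_0=\min(m_0,n)$. Apply Gram--Schmidt to the rows in \emph{reverse} order, $a_{m_0},a_{m_0-1},\dots$, to obtain $u_1,\dots,u_{n_0}$. Store vectors $\hat o_l$ with
\begin{equation}\label{eq:tau}
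\|\hat o_l-O^Tu_l\|\le\tau_l:=K^{-10}2^{-k(m_0+1-l)},\qquad l\le n_0 .
\end{equation}

\item \textbf{Adaptive sampling.} The sampler computes $\tilde g_i=\sum_{l\le n_0}\ip{a_i}{u_l}\hat o_l$. It obtains $\hat g_i$ by rounding the coordinates of $\tilde g_i$ to the nearest multiples of $2^{-k(i)}/K$, and then runs Algorithm \ref{alg}. The algorithm keeps a list $\mathcal L$ of cubes, each identified with its centre $z\in\R^n$ and counted with multiplicity.

\item \textbf{Recovery.} The decoder computes $Z$ and $O$, replays the algorithm, and returns $\hat f=Oz$ for any $z$ in the final list. If the list ever becomes empty, the remaining thresholds and the output are set to zero.
\end{enumerate}

\begin{algorithm}[h]
\caption{Sampling from a finite description of the dictionary}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\mathcal L$ consist of the cube $[-1,1]^s$ of each $E_S$.
\FOR{$i=1,\dots,m_0$}
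\IF{$i\le sk_*$}
\STATE If $s$ divides $i-1$, replace each cube by its $2^s$ dyadic children.
\STATE Let $\varphi_i$ be a median of the numbers $\ip{\hat g_i}{z}$, $z\in\mathcal L$.
\ELSE
\STATE Draw $z_0$ uniformly from $\mathcal L$ and $\xi\sim\mathcal N(0,1)$. Set $\varphi_i=\ip{\hat g_i}{z_0}+R\xi$.
\ENDIF
\STATE Acquire $y_i$, and delete every $z$ with $y_i(\ip{\hat g_i}{z}-\varphi_i)<-\Delta_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Consequences and Scope}
\emph{Ordinary sparse vectors.} Take $D=I_n$, and suppose that the digital feedback circuit sees $A$ only through a stored $B$-bit table. Applying such a device to the Gaussian matrix $AD'$ and the vector $D'^Tf$ gives an $(m,B)$-scheme for all orthonormal bases $D'$. Hence \eqref{eq:lower} applies to the table. In the range of Theorem \ref{thm:main}(a) with $sL=o(n)$, the table needs at least $(\frac12-o(1))nsL^2$ bits. In this sense, the low-memory quantizers sought in \cite{BFNPW1} do not exist within the feedback model of that paper.

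\emph{Synthesis sparsity.} The independence of $N$ is special to the analysis model. Let $D$ be a normalized union of $N/n$ independent Haar bases $D_j$, and require accuracy for all combinations of $s$ atoms that have norm at most one. The proof of Theorem \ref{thm:lower} bounds each $I(D_j;Z\mid A,\omega)$ from below by the right side of \eqref{eq:lower}. By independence these informations sum to at most $B$, so the lower bound is multiplied by $N/n$.

\emph{Scope.} The results are information-theoretic, and we report no simulations. The list in Algorithm \ref{alg} has size exponential in $s$. We have not determined the leading constant in part (b) when $m$ is proportional to $nL$. Finally, each Gaussian row is used once, as in \cite{BFNPW1,BDH}. This matters, because a device that may repeat a row can bisect its value without any dictionary.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
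Put $T=\min(sL,n)$. For large $n$ we have $cnLT\le\Psi\le nLT$. The explicit expressions in (a) are the values of $\int_0^T(n-l)(L-l/s)\,dl$, which differs from $\Psi$ by $O(nL)=o(\Psi)$.

Since $\log K=o(L)$, Theorem \ref{thm:upper} gives $m_0\le(1+o(1))sL$. It also gives $B\le(1+o(1))\Psi$, because $s=o(T)$. Extra rows can be ignored, so the upper bounds in (a) and (b) follow. Part (c) follows from the last sentence of Theorem \ref{thm:upper}.

For the lower bounds, note that $\log M=o(L)$ when $m\le nL$, and that
\[
\Psi=\sum_{p=1}^n\sum_{l=1}^p(L-l/s)_+ .
\]
Each inner sum has at most $T$ nonzero terms. In case (a), put $\gamma=\sqrt{m/(nL)}=o(1)$. Then $m/p\le\gamma L$ for $p\ge\gamma n$, so the double sum in \eqref{eq:lower} is at least
\[
\Psi-(\gamma n+s)LT-nT(\gamma L+44\log M)=(1-o(1))\Psi .
\]
In case (b), keep the terms with $p\ge(1-\eta/2)n$ and $l\le\eta T/8$. For these, $m/p\le(1-\eta/2)L$, so each term is at least $\eta L/4$ for large $n$. There are at least $c\eta^2nT$ of them. \hfill$\square$

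\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We show that accuracy forces many small margins (Lemma \ref{lem:need}). We then show that small margins are very unlikely when one atom is unknown to the sampler (Lemmas \ref{lem:gen} and \ref{lem:key}). The description must pay for this discrepancy once for each atom. We call the vector $y$ the \emph{transcript}.

\subsection{Accuracy forces small margins}
\begin{lem}\label{lem:need}
Fix $\omega$, an orthonormal basis $D$, an $s$-set $S$, and a matrix $A$ with all $\|a_i\|\le M$. Let $f=D_Sx$, where $x\in[0,1]^s$ has density at most $(2M)^s$. Put $t_l=M^7\epsilon2^{l/s}$. Outside an event of probability $1/M$, the following holds. If $\|\hat f-f\|\le\epsilon$, then for every $l\le n$ with $t_l\le1$, at least $l$ margins are at most $t_l$.
\end{lem}
\begin{proof}
Fix such an $l$. Cover $[0,1]^s$ by at most $(2/\kappa)^s$ cubes of side $\kappa=t_l/M^2$. On each cube, every $\ip{a_i}{f}$ varies by at most $M\sqrt s\,\kappa\le t_l$.

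Consider the binary tree formed by the transcripts of the points in one cube. If both continuations of a prefix occur, the next threshold lies between two values of the next measurement on this cube. Every point of the cube with that prefix then has margin at most $t_l$ at that step. So a point with fewer than $l$ such margins passes fewer than $l$ branching nodes. At most $2^l$ leaves have this property.

For each transcript, the decoder is $\epsilon$-accurate on a set of $x$ of volume at most $(2\epsilon)^s$. The probability of accurate decoding with fewer than $l$ such margins is therefore at most
\[
(2M)^s(2/\kappa)^s\,2^l(2\epsilon)^s=(8/M^4)^s\le M^{-2}.
\]
Summing over $l\le n$ finishes the proof.
\end{proof}

\subsection{Adaptive tessellations rarely have small margins}
\begin{lem}\label{lem:gen}
Let $b_1,\dots,b_{m+n}$ be independent standard Gaussian vectors in $\R^p$, where $p\le n$. With probability at least $1-1/M$, the following hold for all choices of distinct indices:
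\begin{enumerate}
\item[(G1)] $\|b_i\|\le M$;
\item[(G2)] for $k\le p$, the parallelepiped spanned by $b_{i_1},\dots,b_{i_k}$ has $k$-volume at least $M^{-8k}$;
\item[(G3)] $\prod_{k=1}^p\dist\big(b_{i_1},\spn(b_{i_2},\dots,b_{i_k})\big)\ge M^{-8p}$, where the span is $\{0\}$ for $k=1$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\E e^{\|b_i\|^2/4}=2^{p/2}$, property (G1) fails with probability at most $M2^{M/2}e^{-M^2/4}\le M^{-2}$.

Let $\zeta_1,\zeta_2,\dots$ be independent standard normals. We have $\E|\zeta_1|^{-1/2}\le2$, so Markov's inequality gives
\[
\PP(|\zeta_1\cdots\zeta_k|\le M^{-8k})\le(2M^{-4})^k .
\]
By Gram--Schmidt, the volume in (G2) stochastically dominates $|\zeta_1\cdots\zeta_k|$. For (G3), condition on $b_{i_2},\dots,b_{i_p}$. Choose an orthonormal basis $e_1,\dots,e_p$ with $\spn(e_1,\dots,e_{k-1})=\spn(b_{i_2},\dots,b_{i_k})$ for all $k$. The $k$th distance is at least $|\ip{b_{i_1}}{e_k}|$, so the product dominates $|\zeta_1\cdots\zeta_p|$.

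There are at most $M^k$ tuples of length $k$. The total failure probability is at most $M^{-2}+2\sum_{k\ge1}(2M^{-3})^k\le1/M$.
\end{proof}

The next lemma is the main step. It says that a sampler cannot concentrate its $m$ bits on predicting a few of its measurements. Up to logarithmic terms, it gains only $m/p$ bits of precision on each.

\begin{lem}\label{lem:key}
Assume (G1)--(G3), and let $v$ be uniform in the unit ball $U$ of $\R^p$. For $i\le m$ let $y_i=\sign(\ip{b_i}{v}-\theta_i)$, where $\theta_i$ is any real function of $y_1,\dots,y_{i-1}$. Then for $1\le k\le p$ and $\beta_1,\dots,\beta_k>0$,
\[
\PP\Big(\exists\text{ distinct }i_1,\dots,i_k\le m:\ |\ip{b_{i_l}}{v}-\theta_{i_l}|\le\beta_l\text{ for all }l\Big)\le\prod_{l=1}^k\big(M^{35}2^{m/p}\beta_l\big).
\]
\end{lem}
\begin{proof}
Each $y\in\{\pm1\}^m$ determines the thresholds, the affine functions $\sigma_i(v)=y_i(\ip{b_i}{v}-\theta_i)$, and the convex cell $P=\{v:\sigma_i(v)\ge0\text{ for all }i\le m\}$. The cells cover $\R^p$ and have disjoint interiors. Put
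\[
U'=(1+1/p)U\subset2U,\qquad w(P)=\vol(P\cap U')/\vol(U').
\]
Then $\sum_Pw(P)=1$. Fix a cell with $w=w(P)>0$. We will use that a unit ball of dimension $d\le M$ has volume at least $M^{-d}$.

\emph{Step 1: $P\cap4U$ contains a ball of radius $\rho=M^{-22}w^{1/p}$.}
Let
\[
r=\max_{v\in3U}\min_{i\le m}\sigma_i(v)>0,
\]
and let $v_c$ attain the maximum. By the minimax theorem there is a probability vector $\lambda$ with $\sum_i\lambda_i\sigma_i\le r$ on $3U$. At a point of $P\cap U'$ all $\sigma_i$ are nonnegative, and the unit ball around that point lies in $3U$. It follows that
\begin{equation}\label{eq:dual}
\Big\|\sum_i\lambda_iy_ib_i\Big\|\le r,\qquad 0\le\lambda_i\sigma_i\le r\ \text{ on }P\cap U'.
\end{equation}
Set $\lambda_i=0$ and $y_i=1$ for $i>m$. For this step only, relabel so that $\lambda_1\ge\lambda_2\ge\cdots$. For $j\le p$, \eqref{eq:dual} and (G1) give
\[
\lambda_1\dist\big(b_1,\spn(b_2,\dots,b_j)\big)\le\Big\|\sum_{i\le j}\lambda_iy_ib_i\Big\|\le r+M^2\lambda_j\le M^3\max(r,\lambda_j).
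\]
Since $\lambda_1\ge1/M$, property (G3) yields $\prod_{j\le p}\max(r,\lambda_j)\ge M^{-12p}$.

Let $q$ be the number of $j\le p$ with $\lambda_j>r$. By \eqref{eq:dual} and (G2), the projection of $P\cap U'$ on $\spn(b_1,\dots,b_q)$ has $q$-volume at most $M^{8q}\prod_{j\le q}(r/\lambda_j)$. Its projection on the orthogonal complement lies in a cube of side $4$. Thus
\[
\vol(P\cap U')\le M^{8p}\prod_{j\le p}\frac{r}{\max(r,\lambda_j)}\le(M^{20}r)^p .
\]
Hence $w\le(M^{21}r)^p$, and so $\rho\le\min(r/M,1)$. By (G1), $v_c+\rho U\subset P\cap4U$.

\emph{Step 2: sections of the cell.}
Fix distinct $i_1,\dots,i_k\le m$, and let $F=\spn(b_{i_1},\dots,b_{i_k})$. Let $Y$ be a nonempty section of $P\cap U$ by a translate of $F^\perp$. For $k=p$, a point has $0$-volume one. With $t=1/(3p)$, convexity gives
\[
(1-t)Y+t\big(v_c+\rho(U\cap F)\big)\subset P\cap U'.
\]
The left side is an orthogonal product, so its volume is at least
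\[
(1-t)^{p-k}\vol_{p-k}(Y)\,(t\rho/M)^k\ge\vol_{p-k}(Y)\,(\rho/M^3)^k .
\]
Therefore $\vol_{p-k}(Y)\le M^{25k}w^{1-k/p}\vol(U')$. By (G2), the conditions $0\le\sigma_{i_l}\le\beta_l$ cut out a subset of $F$ of $k$-volume at most $M^{8k}\prod_l\beta_l$. Fubini's theorem gives
\[
\vol\{v\in P\cap U:\sigma_{i_l}(v)\le\beta_l\text{ for all }l\}\le M^{33k}\,w^{1-k/p}\vol(U')\prod_l\beta_l .
\]

\emph{Step 3: summation.}
There are at most $2^m$ cells, so H\"older's inequality gives $\sum_{w(P)>0}w(P)^{1-k/p}\le2^{mk/p}$. Also $\vol(U')\le e\vol(U)$, and there are at most $M^k$ tuples. The lemma follows.
\end{proof}

\subsection{Paying for each atom}
Draw $D=[d_1,\dots,d_n]$ from Haar measure on the orthogonal group, independently of $(A,\omega)$. Adjoin to $\omega$ further independent Gaussian vectors $a_{m+1},\dots,a_{m+n}$, which the scheme does not use. Put $W_j=(A,\omega,d_1,\dots,d_{j-1})$. The chain rule gives
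\begin{equation}\label{eq:chain}
\sum_{j=1}^nI(d_j;Z\mid W_j)=I(D;Z\mid A,\omega)\le B .
\end{equation}

Fix $j\ge s$ and put $p=n-j+1$. Let $\Lambda_p$ be the inner sum in \eqref{eq:lower}, and let $k$ be its number of positive terms. We claim that
\begin{equation}\label{eq:atom}
I(d_j;Z\mid W_j)\ge(1-\delta-3/M)\Lambda_p .
\end{equation}
We may assume $k\ge1$. Note that $t_l\le1$ for $l\le k$.

Independently of everything else, draw $x'=(x_1,\dots,x_{s-1})$ uniformly from $[0,1/(2\sqrt s)]^{s-1}$. Draw also an independent $\varrho\in[0,1]$ with density $p\varrho^{p-1}$. Set
\[
f_0=\sum_{l<s}x_ld_l,\qquad v=\varrho\,d_j,\qquad f=f_0+v/2 .
\]
Then $f\in\Sigma_s(D)$, and its coefficient vector $(x',\varrho/2)$ has density at most $(2M)^s$. Given $(W_j,x')$, the vector $v$ is uniform in the unit ball of the $p$-dimensional space $\spn(d_1,\dots,d_{j-1})^\perp$. Let $b_i$ be the projection of $a_i$ on this space. Given $d_1,\dots,d_{j-1}$, the $b_i$ are independent standard Gaussian vectors in it.

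Let $\mathcal E$ be the event that (G1)--(G3) hold and that the sampler, run with description $Z$ on $f_0+v/2$, has distinct indices $i_1,\dots,i_k$ with $\mu_{i_l}\le t_l$. This event is determined by $(W_j,x',Z,v)$. As in (G1), all $\|a_i\|\le M$ with probability at least $1-1/M$. Accuracy and Lemmas \ref{lem:need} and \ref{lem:gen} therefore give
\[
\PP(\mathcal E)\ge1-\delta-3/M\ge\tfrac12 .
\]

Let $\mathbb Q$ be the law obtained by keeping $(W_j,x',Z)$ and redrawing $v$ from its conditional law given $(W_j,x')$. Under $\mathbb Q$, condition on $(W_j,x',Z)$ and apply Lemma \ref{lem:key} with $\theta_i=2(\varphi_i-\ip{a_i}{f_0})$ and $\beta_l=2t_l$. We get
\[
\mathbb Q(\mathcal E)\le\prod_{l=1}^kM^{43}\,2^{m/p+l/s-L}=M^{-k}2^{-\Lambda_p}\le2^{-\Lambda_p-2}.
\]
The pair $(x',\varrho)$ is independent of $(A,\omega,D)$. Data processing, applied first to $v$ and then to the indicator of $\mathcal E$, gives
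\[
I(d_j;Z\mid W_j)\ge I(v;Z\mid W_j,x')=\mathrm{KL}(\PP\,\|\,\mathbb Q)\ge\PP(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-1\ge\PP(\mathcal E)\Lambda_p .
\]
This proves \eqref{eq:atom}. Summing over $j\ge s$ in \eqref{eq:chain} proves \eqref{eq:lower}.

Finally, a scheme for sparsity $s$ is also a scheme for sparsity $1$. If $B=0$, the term with $s=1$, $p=n$ and $l=1$ must vanish. Hence $L\le m/n+45\log M$. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Fix $D$ and $f\in\Sigma_s(D)$. Put $w^*=O^Tf$ and $g_i=O^Ta_i$. Since $O$ depends only on $D$, the $g_i$ are independent standard Gaussian vectors. Also $\ip{a_i}{f}=\ip{g_i}{w^*}$. Let $\mathcal G$ be the event that all $\|g_i\|\le K$. It has probability at least $1-K^{-2}$.

\emph{Step 1: $w^*$ is close to a known subspace.}
Let $x=D^Tf$. By maximality of the volume and Cramer's rule, $x$ is a combination of the chosen basis vectors with coefficients in $[-1,1]$. Thus $w=Q^Tx$ satisfies
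\[
\|Qw-x\|\le n\sqrt s\,hK^{-3}\le h/2 .
\]
In the polar decomposition we have $0\preceq H\preceq I$, so $(I-H)^2\preceq I-H^2$. The matrix $D^TD$ is the orthogonal projection on the range of $D^T$, and this range contains $x$. Hence
\[
\|Ow-DQw\|^2=\|(I-H)w\|^2\le\|Qw\|^2-\|DQw\|^2\le\|Qw-x\|^2 .
\]
Also $\|DQw-f\|=\|D(Qw-x)\|\le h/2$. It follows that $\|w-w^*\|\le h$. The vector $w$ has norm at most one and lies in some $E_S$.

\emph{Step 2: the length of $Z$.}
The supports and rounded entries in the first part take at most $ns(L+C\log K)$ bits.

For the second part, write $o_l=O^Tu_l$. These vectors are orthonormal, and $\tau_l$ is nondecreasing in $l$. Suppose that $\hat o_1,\dots,\hat o_{l-1}$ have been stored. The matrix with these columns has all singular values at least $1-\sqrt n\,\tau_l\ge\frac12$, and $|\ip{o_l}{\hat o_j}|\le\tau_l$ for $j<l$. So the projection of $o_l$ on their span has norm at most $2\sqrt n\,\tau_l$.

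Choose an orthonormal basis whose first $l-1$ vectors span this space. In this basis, round the coordinates of $o_l$ to multiples of $\tau_l/K$. This achieves \eqref{eq:tau}. Each of the first $l-1$ coordinates takes at most $C\log K$ bits. Each of the other $n-l+1$ coordinates takes at most
\[
\log\frac1{\tau_l}+C\log K\le\frac{m_0-l}{s}+C\log K\le\Big(L-\frac ls\Big)_++C\log K
\]
bits. Summing over $l\le n_0$, and using $s\le n_0$, gives the stated bound on $B$.

\emph{Step 3: removing the dependence on future rows.}
The error in $\tilde g_i$ depends on all of $A$. The rounding to $\hat g_i$ removes this dependence with high probability, as follows.

Row $a_i$ lies in the span of the $u_l$ with $l\le\min(m_0+1-i,n_0)$. On $\mathcal G$, \eqref{eq:tau} therefore gives $\|\tilde g_i-g_i\|\le K^{-8}2^{-k(i)}$, which is $K^{-7}$ times the rounding step. For a grid of step at most one, a standard normal variable lies within $K^{-7}$ steps of a rounding boundary with probability at most $4K^{-7}$. There are at most $K^4$ coordinates in all. So, on $\mathcal G$ and outside an event of probability $4K^{-3}$, every $\hat g_i$ equals the rounding of $g_i$ itself.

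From now on we analyse the process in which $\hat g_i$ is defined as the rounding of $g_i$. In this process the list before measurement $i$ is independent of $g_i$. All centres have norm at most $\sqrt s$, so
\begin{equation}\label{eq:round}
|\ip{\hat g_i-g_i}{z}|\le\sqrt s\,2^{-k(i)}\le\Delta_i\qquad(z\in\mathcal L).
\end{equation}

\emph{Step 4: the list is never empty on $\mathcal G$.}
Follow a nested sequence of cubes containing $w$. At measurement $i$ the cubes have side $2^{1-k(i)}$, so the centre $z$ of this cube satisfies $\|z-w^*\|\le\sqrt s\,2^{-k(i)}+h\le K2^{-k(i)}$. On $\mathcal G$,
\[
|\ip{\hat g_i}{z}-\ip{g_i}{w^*}|\le(\sqrt s+K^2)2^{-k(i)}\le\Delta_i .
\]
Since $y_i(\ip{g_i}{w^*}-\varphi_i)\ge0$, this cube is not deleted.

\emph{Step 5: the median phase keeps the list small.}
Let $i\le sk_*$. Condition on the list just before $\varphi_i$ is chosen, and let $\ell$ be its size. Let $\nu$ count its members with $|\ip{\hat g_i}{z}-\varphi_i|\le\Delta_i$. By the choice of a median, at most $\ell/2+\nu$ members survive.

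By \eqref{eq:round}, any two members counted by $\nu$ satisfy $|\ip{g_i}{z-z'}|\le4\Delta_i$. If $\|z-z'\|>K^{12}2^{-k(i)}$, this has probability at most $K^{-8}$. A ball of radius $K^{12}2^{-k(i)}$ contains at most $N^s(K^{12}+1)^s\le\Gamma:=K^{14s}$ centres. Hence $\E\nu^2\le\ell\Gamma+K^{-8}\ell^2$, and
\[
\E\nu\le\sqrt{\ell\Gamma}+K^{-4}\ell\le2K^{-4}\ell+K^4\Gamma .
\]
The expected size after the measurement is thus at most $\frac12(1+4K^{-4})\ell+K^4\Gamma$.

Each subdivision multiplies the size by $2^s$ and is followed by $s$ such measurements. Since $(1+4K^{-4})^{K^3}\le2$, the expected size after measurement $sk_*$ is at most
\[
2(N^s+K^7\Gamma)\le K^{22s}.
\]

\emph{Step 6: the dithered phase removes distant candidates.}
Call $z$ \emph{far} if $\|z-w^*\|>R$, and \emph{near} otherwise. Let $i>sk_*$, so that $\Delta_i=R/100$. Condition on the current list, and suppose that it has $\ell\ge1$ members, of which $\ell'$ are far. Put $Y_z=\ip{g_i}{z-w^*}$.

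Suppose that $Y_z>0$ and
\begin{equation}\label{eq:kill}
R/8\le Y_{z_0}+R\xi\le Y_z-R/8 .
\end{equation}
Then \eqref{eq:round} gives $y_i=-1$ and $\ip{\hat g_i}{z}-\varphi_i\ge R/8-2\Delta_i>\Delta_i$, so $z$ is deleted. The case $Y_z<0$ is symmetric.

Call an ordered pair $(z_0,z)$ \emph{favourable} if $z$ is far, $|Y_z|\ge R/2$, and at least one of the following holds:
\begin{enumerate}
\item[(i)] $|Y_{z_0}|\le3R$;
\item[(ii)] $Y_{z_0}$ and $Y_z$ have the same sign, and $R/2\le|Y_{z_0}|\le|Y_z|$.
\end{enumerate}
For a favourable pair, $z$ is deleted for all $\xi$ in some interval of length $\frac14$ inside $[-4,4]$. To see this, take $Y_z>0$. In case (i), require $Y_{z_0}+R\xi\in[R/8,3R/8]$. In case (ii), require $\xi\in[-\frac38,-\frac18]$. Both choices give \eqref{eq:kill}.

A pair with $z_0$ near and $z$ far is favourable with probability at least $\PP(|\zeta|\ge\frac12)-\PP(|\zeta|>3)\ge0.6$, where $\zeta$ is standard normal. Next, let $X$ count the far members with $|Y_z|\ge R/2$. Then $\E X\ge0.6\ell'$. Splitting these members by sign shows that at least $X^2/4$ ordered pairs of them, diagonal included, satisfy (ii). The expected number of favourable pairs is therefore at least
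\[
0.6\,\ell'(\ell-\ell')+0.09\,\ell'^2\ge0.09\,\ell\ell' .
\]
Since $z_0$ is uniform on the list, at least $c\ell'$ far members are deleted in expectation.

By Step 5, the expected number of far members in the final list is at most $K^{22s}(1-c)^{C_1s\log K}$. This is at most $K^{-2}$ when $C_1$ is large.

\emph{Conclusion.}
With probability at least $1-2K^{-2}-4K^{-3}\ge1-1/K$, the analysed process agrees with the actual one, and its final list is nonempty and has no far member. Then $\|\hat f-f\|=\|z-w^*\|\le R\le\epsilon$.

For the scheme with $B=0$, run the same algorithm with $s$ replaced by $n$, the single subspace $\R^n$, and $O=I_n$. The sampler obtains $\hat g_i$ by rounding $a_i$, and Steps 4--6 apply with $w=w^*=f$. \hfill$\square$

\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}
Put $r=s-1$ and $p=n-r$, and let $U$ be the unit ball of $\R^r$. Let $f=(x,v)\in\R^r\times\R^p$, where $x$ is uniform in $\frac12U$ and $v\sim\mathcal N(0,I_p/(100p))$ is independent of $x$. Let $D=D(v)$ be an orthonormal basis that begins with $e_1,\dots,e_r,(0,v)/\|v\|$. By Markov's inequality, $\|v\|^2\le\frac34$ with probability at least $74/75$, and in that case $f\in\Sigma_s(D)$. Hence
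\begin{equation}\label{eq:succ}
\PP(\|\hat f-f\|\le\epsilon)\ge0.74 .
\end{equation}

Write $a_i=(\alpha_i,b_i)\in\R^r\times\R^p$. Condition on $A$, $\omega$, $x$, and the numbers $\ip{b_j}{v}$ for $j<i$. Since $B=0$, these determine $\varphi_i$. The measurement $\ip{a_i}{f}$ is still Gaussian, with standard deviation $\chi_i/(10\sqrt p)$, where $\chi_i=\dist(b_i,\spn(b_1,\dots,b_{i-1}))$. The variable $\chi_i$ is independent of $\alpha_i$ and has a chi distribution with at least $n/2+2$ degrees of freedom. So $\E\chi_i^{-1}\le\sqrt{2/n}$. Consequently, given $\alpha_i$, the margin $\mu_i$ has density at most $C$.

Let $\psi(t)=-\ln\PP(|\zeta|<t)$ for a standard normal $\zeta$. This function is integrable on $(0,\infty)$. With $\kappa=\sqrt r/m$, we obtain
\[
\E\sum_{i=1}^m\psi\Big(\frac{\mu_i}{\kappa\|\alpha_i\|}\Big)\le C\kappa\sum_{i=1}^m\E\|\alpha_i\|\le Cr .
\]
So with probability at least $0.9$ the sum is at most $Cr$, for a larger $C$. On this event, consider
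\[
Y=\{z\in\R^r:\ \|z\|_\infty<\kappa,\ \ |\ip{\alpha_i}{z}|<\mu_i\text{ for all }i\}.
\]
\v{S}id\'ak's inequality \cite{Sid} states that $\PP(\bigcap_j\{|X_j|<c_j\})\ge\prod_j\PP(|X_j|<c_j)$ for centred, jointly Gaussian $X_j$. It shows that $Y$ has $\mathcal N(0,\kappa^2I_r)$-measure at least $e^{-Cr}$. The density of this measure is at most $\kappa^{-r}$, and $\vol(U)\le(C/\sqrt r)^r$. Hence
\[
\vol(Y)\ge(c\kappa)^r\ge(c_0r/m)^r\vol(U)
\]
for an absolute constant $c_0>0$.

By induction on $i$, all signals $(x+z,v)$ with $z\in Y$ have the same transcript as $f$. Moreover $x+Y\subset2U$, since $\kappa\sqrt r\le1$.

Now fix $(A,\omega,v)$. The transcripts partition $2U$, and at most $(2m/(c_0r))^r$ parts have volume at least $(c_0r/m)^r\vol(U)$. On each part the decoder has a single output, which is $\epsilon$-accurate on a set of $x$ of probability at most $(2\epsilon)^r$. We have shown that $x$ lies in one of these large parts with overall probability at least $0.9$. Therefore
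\[
\PP(\|\hat f-f\|\le\epsilon)\le0.1+\Big(\frac{4\epsilon m}{c_0r}\Big)^r .
\]
Together with \eqref{eq:succ} and $r\ge s/2$, this gives $\epsilon\ge cs/m$. \hfill$\square$

\end{document}
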